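\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\ft}{\mathfrak t}
\newcommand{\fm}{\mathfrak m}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}

\title[Trim turnpikes with conserved momentum]{Trim Turnpikes for Optimal Control Problems with Conserved Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

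\begin{document}

\begin{abstract}
The exponential trim turnpike theorem of Fla{\ss}kamp, Maslovskaya, Ober-Bl\"obaum and Wembe requires compactness and a controllable, hyperbolic reduced problem. This excludes the rigid body with rotors, whose momentum cannot leave a coadjoint orbit. We prove a local exponential trim turnpike theorem, with free final condition on the group, for an arbitrary Lie group and for reduced dynamics whose invariant leaves are given by the adjoint orbits of a compact group. We assume nondegenerate strict dissipativity on one leaf, regularity of two Lie algebra elements, and a Kalman condition for an auxiliary linear system. The conclusion holds on all nearby leaves, including those of higher dimension. On the latter we find the optimal rate up to a constant factor. Near zero momentum for $SO(3)$, it is the square root of the norm of the momentum. We apply the result to the rigid body with rotors.
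\end{abstract}

\maketitle

\section{Introduction}

An optimal control problem has the turnpike property if, on long horizons, its solutions stay near one distinguished motion except during an initial and a final transient. The notion comes from economics \cite{DSS}; see \cite{TZ25} for a survey. For steady states, Tr\'elat and Zuazua \cite{TZ} proved a local exponential estimate using the hyperbolicity of the state-adjoint system.

For systems with a Lie group symmetry, the role of steady states is played by \emph{trims} \cite{FDF}, which are motions along one-parameter subgroups with constant control. They were related to turnpikes in \cite{FFOSW}, and cyclic variables with prescribed final values were treated in \cite{Tre}. Fla{\ss}kamp, Maslovskaya, Ober-Bl\"obaum and Wembe \cite{FMOW} obtained a \emph{local exponential trim turnpike theorem} for possibly non-abelian groups, with free final condition on the group. They assume that the reduced problem satisfies the hypotheses of \cite{TZ}, together with compactness and Lipschitz conditions. They also observe numerically that a rigid body with rotors has a trim turnpike although hyperbolicity fails, and they leave this case open.

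The obstruction in that example is a conservation law. Internal forces do not change the total momentum, so the reduced space splits into invariant \emph{leaves}, one for each coadjoint orbit. Our goal is a trim turnpike theorem which allows this. We consider
\begin{equation}\label{OCP}\tag{OCP}
\begin{aligned}
\min_u\ & J(u)=\int_0^T f^0(y,\nu,u)\,dt,\\
\text{s.t. }\ &
\begin{cases}
\dot y=f(y,\nu,u), & y(0)=y_0,\\
\dot\nu=[\eta(y,\nu,u),\nu], & \nu(0)=\nu_0,\\
\dot g=g\,\xi(y,\nu,u), & g(0)=g_0,\\
(y(t),u(t))\in Y\times U, & (y(T),\nu(T))\in\Gamma .
\end{cases}
\end{aligned}
\end{equation}
Here $g$ belongs to the symmetry group $G$, which is any connected Lie group. The reduced state is $(y,\nu)\in\R^n\times\fk$, where $\fk$ is the Lie algebra of a compact connected group $K$. The maps $f^0,f,\eta,\xi$ are smooth, $Y\subset\R^n$ and $U\subset\R^m$ are compact, and $\Gamma$ is closed. The leaves are the sets $\R^n\times\cO$, with $\cO$ an adjoint orbit. The case $\fk=0$ is the setting of \cite{FMOW}, and an abelian $\fk$ describes first integrals. Mechanical systems with internal forces and a free action of a compact symmetry group take this form near every value of the momentum.

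When $\fk$ is not abelian, the leaf $\nu=0$ is surrounded by leaves of higher dimension, and a new time scale appears. Here is a heuristic for $\fk=\mathfrak{so}(3)$. The vector $\nu$ moves on a small sphere. Missing its best direction by an angle $\varphi$ costs about $|\nu|\varphi^2$ per unit time, whereas turning it costs about $\dot\varphi^2$, however small the sphere. This suggests the rate $|\nu|^{1/2}$.

Our main result is Theorem~\ref{th:main}. It holds for boundary data near a reference trim and for long horizons, under assumptions (H1)--(H3) of Section~\ref{sec:static}. These are a dissipativity condition on the leaf $\nu=0$, the regularity of two elements of $\fk$, and an auxiliary Kalman condition. For $\fk=0$ and small $Y\times U$ they follow from the hypotheses of \cite{FMOW}. The theorem improves on \cite{FMOW} in three respects.
\begin{enumerate}
\item The reduced problem need not be controllable or hyperbolic. Solutions exist, and all of them have an exponential turnpike at a trim which depends on the leaf.
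\item The rate is of order $\kappa=\min\sqrt{\alpha(\lambda)}$. Here $\lambda$ represents the orbit of $\nu_0$ in a Weyl chamber, and $\alpha$ runs over the simple roots with $\alpha(\lambda)>0$. This order is optimal. If there is no such root, the rate is bounded below uniformly.
\item No compactness of $G$ or of the quotient is needed.
\end{enumerate}

The closest results without hyperbolicity that we know concern linear dynamics. Pighin and Sakamoto \cite{PS} treat lack of observability; see also \cite{FLT}. Sun and Yuan \cite{SY} treat convex problems without controllability, where the turnpike depends on the initial state. They show that an excited uncontrollable mode with a nonzero imaginary eigenvalue rules out a steady turnpike \cite[Proposition~3.2]{SY}. For non-abelian $\fk$ our linearized system has such modes, so the turnpike found here is a nonlinear effect. For abelian $\fk$, by contrast, our reduced estimate is essentially a version of \cite{TZ} with parameters. Relative equilibria of uncontrolled systems near zero momentum are studied in \cite{Mon}.

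We use several known devices: rotated costs and comparison with trajectories that wait at the turnpike \cite{DGSW,EGPZ}, observability estimates for the adjoint \cite{PZ}, linear functions on adjoint orbits \cite{Kos}, and the Lyapunov--Perron formula \cite{Cop}. The main work is to make the estimates uniform when the orbits collapse.

Section~\ref{sec:red} contains the geometric tools and derives \eqref{OCP} from mechanics. Section~\ref{sec:turn} proves the turnpike property for the reduced variables, the optimality of the rate, and then the result on the group. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:concl} lists some open questions.

\section{Reduction of systems with conserved momentum}\label{sec:red}

\subsection{Definitions and notations}

We refer to \cite{Kna} for compact Lie groups. Fix an $\Ad$-invariant inner product on $\fk$ and write $kX=\Ad_kX$. An element of $\fk$ is \emph{regular} if its centralizer is abelian. Given a maximal abelian subalgebra $\ft$, we put $\TT=\exp\ft$ and $\fm=\ft^\perp$, and we write $X=X_\ft+X_\fm$. Then $[\ft,\fk]\subset\fm$, and $\ad_X$ is invertible on $\fm$ for regular $X\in\ft$.

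The roots are the linear forms $\alpha$ on $\ft$ such that the $i\alpha(X)$ are the eigenvalues of $\ad_X$ on $\fm$. A closed Weyl chamber is a set $\ft_+=\{X\in\ft:\alpha_j(X)\ge0,\ 1\le j\le l\}$, where $\alpha_1,\dots,\alpha_l$ are simple roots. Every adjoint orbit meets $\ft_+$ in exactly one point $\lambda$, and we denote it by $\cO_\lambda$. The root reflections of $\ft$ are induced by elements of $K$. Define $\omega_j\in\ft\cap[\fk,\fk]$ by $\alpha_i(\omega_j)=\delta_{ij}$.

\begin{definition}
The \emph{rates} of a small $\lambda\in\ft_+$ are $\kappa_0=1$ and $\kappa_j=\sqrt{\alpha_j(\lambda)}$ for $1\le j\le l$. We put $\kappa_{l+1}=0$ and number the simple roots so that
\[
1=\kappa_0>\kappa_1\ge\dots\ge\kappa_{l'}>0=\kappa_{l'+1}=\cdots .
\]
The \emph{slowest rate} is $\kappa=\kappa_{l'}$. Thus $\kappa=1$ if and only if $\cO_\lambda$ is a point.
\end{definition}

The element $\lambda-\sum_{j\ge1}\kappa_j^2\omega_j$ is central. For $k\in K$ we set
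\[
d_j(k)=|k\omega_j-\omega_j|,\qquad h(k)=\sum_{j\ge1}\kappa_j^2d_j(k)^2 .
\]
These functions are invariant under left multiplication by $\TT$. Let $K_j\supset\TT$ be the subgroup fixing $\omega_1,\dots,\omega_j$, and $\fk_j$ its Lie algebra. Then $K_0=K$, and $K_{l'}$ fixes $\lambda$. The letters $c,C$ denote positive constants, independent of $\lambda$, which may change from line to line.

\begin{lemma}\label{lem:orbit}
Let $b$ range over a compact subset of the interior of $\ft_+$.
\begin{enumerate}
\item[(a)] For $\nu=k\lambda$,
\[
c\,h(k)\le\ip{b}{\lambda-\nu}\le C\,h(k),\qquad
\sum_{j\ge1}\kappa_j^4d_j(k)^2\le|\nu-\lambda|^2\le C|\lambda|\,h(k).
\]
\item[(b)] If $i<j$ and $k\in K_i$, then $k=\exp(X)k'$ with $k'\in K_j$, $X\in\fk_i\cap\fm$ and $|X|\le C\max_{i<s\le j}d_s(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the classical inequality
\begin{equation}\label{eq:pos}
\ip{b'}{X-kX}\ge0\qquad(b',X\in\ft_+,\ k\in K).
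\end{equation}
Indeed, if $b'$ is interior, a maximum point of $\ip{b'}{\cdot}$ on $\cO_X$ commutes with $b'$, so it lies in $\ft$. It lies in $\ft_+$, since otherwise a simple reflection would increase the value. Hence it equals $X$. The general case follows by continuity.

We have $\lambda-\nu=\sum_j\kappa_j^2(\omega_j-k\omega_j)$ and $\ip{\omega_j}{\omega_j-k\omega_j}=d_j^2/2$. The first inequality in (a) follows from \eqref{eq:pos} with $X=\omega_j$ and $b'=b-c\omega_j$. The second holds because $b$ is normal at $\omega_j$ to the compact manifold $\cO_{\omega_j}$, so that $|\ip{b}{\omega_j-k\omega_j}|\le Cd_j^2$. For the third, write $|\nu-\lambda|^2=2\ip{\lambda}{\lambda-\nu}$ and take $b'=\lambda-\kappa_j^2\omega_j$. The fourth is the Cauchy--Schwarz inequality.

The groups $K_i$ are centralizers of tori, hence connected. In the normal homogeneous space $K_i/K_j$, the geodesics from the base point are the curves $\exp(tX)K_j$ with $X\in\fk_i\cap\fk_j^\perp\subset\fm$. The map $kK_j\mapsto(k\omega_s)_{i<s\le j}$ embeds this compact manifold in a Euclidean space, so its Riemannian distance is equivalent to the Euclidean one. A minimizing geodesic to $kK_j$ gives (b). There are finitely many numberings of the roots, so $C$ does not depend on $\lambda$.
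\end{proof}

\subsection{Mechanical systems with internal forces}

Let $G$ act freely and properly on a state manifold $M$. In a local trivialization, an equivariant control system reads $\dot x=F(x,u)$, $\dot g=g\,\xi(x,u)$ with $x\in M/G$; see \cite[Section~2]{FMOW}.

\begin{definition}
A \emph{trim} is a trajectory along which $x$ and $u$ are constant, so that $g(t)=g(0)\exp(t\xi(x,u))$. The system has a \emph{conserved momentum} if there is a submersion $x\mapsto\Pi(x)\in\fg^*$ such that $\dot\Pi=\ad^*_\xi\Pi$ for every control.
\end{definition}

Consider a Lagrangian on $M=TQ$ of the form kinetic minus potential energy, invariant under a free and proper action on $Q$. Let the force be equivariant and vanish on vectors tangent to the orbits. By Noether's theorem the momentum map is constant along trajectories \cite{MR}. In a trivialization induced by one of $Q$, it equals $\Ad^*_{g^{-1}}\Pi(x)$, where $\Pi$ is linear and surjective in the velocities. Such a system therefore has a conserved momentum. The next statement is a control version of the usual slice decomposition of $\fg^*$ \cite{GS}.

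\begin{proposition}\label{prop:form}
Suppose that the system has a conserved momentum, and let $\bar\Pi=\Pi(\bar x)$. In each of the following cases there are coordinates $(y,\nu)$ near $\bar x$, with $\nu(\bar x)=0$, in which the dynamics is that of \eqref{OCP}:
\begin{enumerate}
\item[(a)] $G$ is compact; then $K$ is the stabilizer of $\bar\Pi$;
\item[(b)] the coadjoint orbits near $\bar\Pi$ have constant dimension; then $K$ is a torus.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Identify $\fg^*$ with $\fg$ by an invariant inner product, so that $\dot\Pi=[-\xi,\Pi]$. Since $\ad_{\bar\Pi}$ is invertible on $\fk^\perp$, the map $(Z,\nu)\mapsto\Ad_\sigma(\bar\Pi+\nu)$, $\sigma=\exp Z$, is a local diffeomorphism from $\fk^\perp\times\fk$ to $\fg$. Writing $\Pi$ in this way gives
\[
\dot\nu=[\zeta,\bar\Pi+\nu],\qquad \zeta=-\Ad_{\sigma^{-1}}\xi-\sigma^{-1}\dot\sigma,
\]
and $\zeta$ is a smooth function of $(x,u)$. The operator $\ad_{\bar\Pi+\nu}$ preserves $\fk$ and $\fk^\perp$, and $\bar\Pi$ is central in $\fk$. Hence $\dot\nu=[\eta,\nu]$, where $\eta$ is the $\fk$-component of $\zeta$.

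(b) By the Frobenius theorem, the orbits near $\bar\Pi$ are locally the level sets of a submersion vanishing at $\bar\Pi$. Let $\nu$ be its composition with $\Pi$. Then $\dot\nu=0$.

In both cases $x\mapsto\nu$ is a submersion, and we complete it to a chart.
\end{proof}

\section{Turnpike and trim turnpike}\label{sec:turn}

We first find the optimal trim on each leaf and estimate the cost of reaching it. This yields the turnpike for the reduced variables. The group variable, which does not affect optimality, is treated last.

\subsection{Static problem}\label{sec:static}

Fix $(\bar y,\bar u)$ in the interior of $Y\times U$ with $f(\bar y,0,\bar u)=0$. A bar over a function denotes its value at $(\bar y,0,\bar u)$. We assume the following throughout this section.
\begin{enumerate}
\item[(H1)] There is a smooth function $S(y)$ such that, with $L=f^0-\ip{\nabla S}{f}$, the point $(\bar y,\bar u)$ is the only minimizer of $L(\cdot,0,\cdot)$ on $Y\times U$, and the Hessian there is positive definite.
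\item[(H2)] The element $\bar\eta$ is regular. With $\ft$ its centralizer, the element $\bar b=-(\nabla_\nu L(\bar y,0,\bar u))_\ft$ is also regular.
\item[(H3)] The following system on $\R^n\times\fm$, with input $v$, satisfies the Kalman condition:
\[
\dot z=\bar f_yz+\bar f_uv,\qquad \dot X=[\bar\eta,X]+(\bar\eta_yz+\bar\eta_uv)_\fm .
\]
\end{enumerate}
We take for $\ft_+$ the chamber containing $\bar b$. If $\fk$ is abelian, (H2) is void and (H3) is the Kalman condition on the leaf $\nu=0$.

\begin{remark}\label{rem:hyp}
Let $(\bar y,\bar p,\bar u)$ be a critical point of the Hamiltonian $H=\ip{p}{f}-f^0$ of the leaf $\nu=0$. At this point, assume $\mathsf R=-H_{uu}>0$ and put
\[
B=\bar f_u,\qquad A=\bar f_y+B\mathsf R^{-1}H_{uy},\qquad W=-H_{yy}-H_{yu}\mathsf R^{-1}H_{uy}.
\]
The hypotheses on the reduced problem in \cite{FMOW}, where $\fk=0$, are $\mathsf R>0$, $W>0$ and the Kalman condition for $(A,B)$. They give (H1) for small $Y\times U$, with $S=\ip{\bar p}{y}$.

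One can replace $W>0$ by hyperbolicity of
$\left(\begin{smallmatrix}A&B\mathsf R^{-1}B^\top\\ W&-A^\top\end{smallmatrix}\right)$.
Indeed, hyperbolicity persists when $W$ is replaced by $W-\theta\,\mathrm{Id}$ with $\theta>0$ small. Together with stabilizability, it implies \cite[Theorem~13.6]{ZDG} that some symmetric $\mathsf P$ solves $A^\top\mathsf P+\mathsf PA-\mathsf PB\mathsf R^{-1}B^\top\mathsf P+W=\theta\,\mathrm{Id}$. Completing the square gives (H1) for small $Y\times U$, with $S=\ip{\bar p}{y}-\frac12\ip{\mathsf P(y-\bar y)}{y-\bar y}$.
\end{remark}

The static problem on the leaf of $\lambda\in\ft_+$ is
\begin{equation}\label{eq:static}
\min\{f^0(y,\nu,u)\mid (y,\nu,u)\in Y\times\cO_\lambda\times U,\ f=0,\ [\eta,\nu]=0\}.
\end{equation}
For $Z\in\fm$, the substitution $\nu\mapsto\exp(Z)\nu$ preserves the form of \eqref{OCP}. It replaces $f$ by $f^Z(y,\nu,u)=f(y,\exp(Z)\nu,u)$, and likewise $f^0$, $L$ and $\xi$. It replaces $\eta$ by $\eta^Z=\exp(-Z)\,\eta(y,\exp(Z)\nu,u)$. For $q\in\R^n$ and $Q\in\fm$ let
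\[
\cL=L^Z-\ip{q}{f^Z}-\ip{Q}{[\eta^Z,\nu]} .
\]

\begin{lemma}\label{lem:static}
There is a smooth map $\lambda\mapsto(y_\lambda,u_\lambda,q_\lambda,Z_\lambda,Q_\lambda)$, defined near $0\in\ft$, whose first four components equal $(\bar y,\bar u,0,0)$ at $\lambda=0$, such that at the point $(y_\lambda,\lambda,u_\lambda)$
\[
f^Z=0,\qquad\nabla_{(y,u)}\cL=0,\qquad \eta_\lambda:=\eta^Z\in\ft,\qquad b_\lambda:=-\nabla_\nu\cL\in\ft .
\]
Moreover, $b_\lambda\to\bar b$ as $\lambda\to0$.
\end{lemma}

\begin{proof}
Let $\lambda=0$. The first two equations then involve only $(y,u,q)$, and $(\bar y,\bar u,0)$ solves them. Their Jacobian is invertible, because the Hessian in (H1) is positive definite and $(\bar f_y,\bar f_u)$ is onto by (H3). The equation $(\eta^Z)_\fm=0$ does not involve $Q$. It holds at $Z=0$, and its derivative in $Z$ is $\ad_{\bar\eta}|_\fm$. The last equation becomes $(\nabla_\nu L)_\fm+[\bar\eta,Q]=0$. It has a unique solution $Q$, and its derivative in $Q$ is again $\ad_{\bar\eta}|_\fm$. The full Jacobian is thus block triangular and invertible, and the implicit function theorem applies. The last claim holds since $[\bar\eta,Q]\in\fm$.
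\end{proof}

We define
\[
\nu_\lambda=\exp(Z_\lambda)\lambda,\qquad p_\lambda=\nabla S(y_\lambda)+q_\lambda,\qquad \xi_\lambda=\xi(y_\lambda,\nu_\lambda,u_\lambda).
\]
\emph{In the proofs below we make the substitution with $Z=Z_\lambda$ and drop the superscript, so that $\nu_\lambda=\lambda$.} On compact sets this changes the data and their derivatives by $O(|\lambda|)$.

The \emph{rotated cost} is $\ell=\cL-\cL(y_\lambda,\lambda,u_\lambda)$. Along every trajectory,
\begin{equation}\label{eq:rot}
\ell=f^0-f^0(y_\lambda,\lambda,u_\lambda)-\frac{d}{dt}S_\lambda,\qquad S_\lambda=S(y)+\ip{q_\lambda}{y}+\ip{Q_\lambda}{\nu}.
\end{equation}
We write $\ell=\ip{b_\lambda}{\lambda-\nu}+\hat\ell$ and $w=|y-y_\lambda|+|u-u_\lambda|$.

\begin{lemma}\label{lem:diss}
For small $\lambda\in\ft_+$, all $(y,u)\in Y\times U$ and all $\nu=k\lambda$,
\begin{gather}
cw^2-C|\nu-\lambda|^2\le\hat\ell\le C(w^2+|\nu-\lambda|^2),\label{eq:hat}\\
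c\,(w^2+h(k))\le\ell\le C\,(w^2+h(k)),\qquad w+|\nu-\lambda|\le C\sqrt\ell .\label{eq:diss}
\end{gather}
In particular, $(y_\lambda,\nu_\lambda,u_\lambda)$ is the unique solution of \eqref{eq:static}.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:static}, $\hat\ell$ and its gradient vanish at $(y_\lambda,\lambda,u_\lambda)$. This gives the upper bound in \eqref{eq:hat}, and also
\[
|\hat\ell(y,\nu,u)-\hat\ell(y,\lambda,u)|\le C|\nu-\lambda|\,(w+|\nu-\lambda|).
\]
As $\lambda\to0$, the function $\hat\ell(\cdot,\lambda,\cdot)$ tends to $L(\cdot,0,\cdot)-\bar L$ in $C^2$. By (H1), it is uniformly convex on a fixed ball around $(\bar y,\bar u)$, and bounded below by a positive constant on the rest of $Y\times U$. Hence $\hat\ell(y,\lambda,u)\ge cw^2$, and \eqref{eq:hat} follows. Lemma~\ref{lem:orbit}(a) then gives \eqref{eq:diss}, since the term $|\nu-\lambda|^2\le C|\lambda|h$ is absorbed by $\ip{b_\lambda}{\lambda-\nu}\ge ch$. Finally, $\ell-f^0$ is constant on the feasible set of \eqref{eq:static}.
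\end{proof}

\subsection{Steering along a leaf}

A trajectory on the leaf can be written $\nu(t)=k(t)\lambda$ with $\dot k=\eta k$. We call $k(\cdot)$ a \emph{lift} and write $d_j(t)=d_j(k(t))$. Almost everywhere,
\begin{equation}\label{eq:speed}
|\dot y|+|\dot\nu|+|\dot d_j|+|\eta-\eta_\lambda|+|\xi-\xi_\lambda|\le C(w+|\nu-\lambda|)\le C\sqrt\ell .
\end{equation}
For $d_j$ this follows from
\[
\tfrac{d}{dt}(k\omega_j-\omega_j)=[\eta_\lambda,k\omega_j-\omega_j]+[\eta-\eta_\lambda,k\omega_j],
\]
where the first term is orthogonal to $k\omega_j-\omega_j$.

\begin{lemma}\label{lem:step}
There is $\delta>0$ with the following property. Let $\lambda$ be small, $k\in K$, $|y-y_\lambda|\le\delta$, and $X\in\fm$ with $|X|\le\delta$. Then there is a trajectory on $[0,1]$, with values of $(y,u)$ in $Y\times U$, which starts at $(y,k\lambda)$ with lift $k$ and satisfies
\[
y(1)=y_\lambda,\quad k(1)\in\TT\exp(X)k,\quad\int_0^1\ell\,dt\le C\big(|y-y_\lambda|^2+|X|^2+h(k)\big).
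\]
\end{lemma}

\begin{proof}
Apply the control $u_\lambda+v(\cdot)$ from a point $(y,\nu)$ near $(\bar y,0)$. Let $\Phi(t)\in K$ solve $\dot\Phi=\eta\Phi$ with $\Phi(0)=1$. For small $v$ we can write
\[
\exp(-\eta_\lambda)\Phi(1)=\exp(\vartheta)\exp(\chi)
\]
with unique small $\vartheta\in\ft$ and $\chi\in\fm$. The pair $(y(1)-y_\lambda,\chi)$ depends smoothly on $(v,\lambda,y,\nu)$, and it vanishes when $v=0$ and $(y,\nu)=(y_\lambda,\lambda)$.

At $(v,\lambda,y,\nu)=(0,0,\bar y,0)$, its derivative in $v$ is $v\mapsto(z(1),\exp(-\bar\eta)X'(1))$, where $(z,X')$ solves the system in (H3) from the origin. This map is onto. Restrict $v$ to a finite-dimensional space of bounded controls on which it is bijective. The implicit function theorem gives a smooth $v(\lambda,y,\nu,X)$ with $y(1)=y_\lambda$, $\chi=X$ and $v(\lambda,y_\lambda,\lambda,0)=0$. By Gronwall's lemma,
\[
\sup_{[0,1]}\big(w(t)+|\nu(t)-\lambda|\big)\le C\big(|y-y_\lambda|+|\nu-\lambda|+|X|\big).
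\]
For $\nu=k\lambda$ the lift is $\Phi(t)k$, and $|\nu-\lambda|^2\le Ch(k)$. The bound on the cost follows from \eqref{eq:speed} and \eqref{eq:diss}.
\end{proof}

We now put $k\omega_1,k\omega_2,\dots$ in place one after another, each at its own speed. Set
\[
V(y,k)=|y-y_\lambda|^2+\sum_{j\ge1}\kappa_jd_j(k)^2,\qquad T_1=2l+1 .
\]
Note that $V$ has weights $\kappa_j$, whereas $h$ has weights $\kappa_j^2$.

\begin{lemma}\label{lem:steer}
Let $\lambda$ be small, $|y-y_\lambda|\le\delta$ and $k\in K$. Then $(y,k\lambda)$ can be steered to $(y_\lambda,\lambda)$, within $Y\times U$, in time at most $T_1/\kappa$ and with $\int\ell\,dt\le CV(y,k)$. The same holds for steering from $(y_\lambda,\lambda)$ to $(y,k\lambda)$.
\end{lemma}

\begin{proof}
First apply Lemma~\ref{lem:step} with $X=0$. This brings $y$ to $y_\lambda$ at cost at most $CV$. By \eqref{eq:speed}, it multiplies $V$ by at most a constant.

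We then perform stages $j=1,\dots,l'$. Stage $j$ starts with $y=y_\lambda$ and a lift $k\in K_{j-1}$. Let $V=V(y_\lambda,k)$. By Lemma~\ref{lem:orbit}(b), $k=\exp(X)k'$ with $k'\in K_j$, $X\in\fk_{j-1}\cap\fm$ and $|X|\le Cd_j(k)$. Put $N=\lceil1/\kappa_j\rceil$. We make $N$ unit steps, so that after $s$ steps the lift is
\[
k_s=t_s\exp(-sX/N)\,k,\qquad t_s\in\TT .
\]
To pass from $s$ to $s+1$, apply Lemma~\ref{lem:step} with $-\Ad_{t_s}X/N\in\fm$. Its norm is at most $C\kappa_jd_j(k)$, which is less than $\delta$ for small $\lambda$.

Since $k_s\in K_{j-1}$, we have $d_i(k_s)=0$ for $i<j$. For $i\ge j$ we have $d_i(k_s)\le d_i(k)+Cd_j(k)$ and $\kappa_i\le\kappa_j$. Therefore
\[
|X/N|^2+h(k_s)\le C\sum_{i\ge j}\kappa_i^2\big(d_i(k)^2+d_j(k)^2\big)\le C\kappa_jV .
\]
The stage costs at most $CN\kappa_jV\le CV$. It ends with $k_N\in K_j$ and $V(y_\lambda,k_N)\le CV$.

After stage $l'$ we have $\nu=\lambda$, and the total time is at most $1+2l/\kappa$. For the last claim, apply the same argument to $(-f,-\eta)$ with the same function $\ell$. The Kalman condition, \eqref{eq:diss} and \eqref{eq:speed} are unchanged by this time reversal.
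\end{proof}

\subsection{Exponential turnpike for the reduced problem}

\begin{definition}
The data $(y_0,\nu_0,\Gamma)$ are \emph{$\eps$-admissible} if
\begin{enumerate}
\item[i)] $|y_0-\bar y|+|\nu_0|\le\eps$;
\item[ii)] $\Gamma$ contains a point $(y_f,\nu_f)$ with $|y_f-\bar y|\le\eps$ and $\nu_f$ in the orbit of $\nu_0$;
\item[iii)] $S(y)\ge S(\bar y)-\eps$ for all $(y,\nu)\in\Gamma$ with $y\in Y$.
\end{enumerate}
We then define $\lambda\in\ft_+$ by $\nu_0\in\cO_\lambda$.
\end{definition}

This covers a fixed final point on the same leaf, sufficiently close to $(\bar y,0)$. It also covers a free final point when $S$ is minimal at $\bar y$, or when $S=\ip{\bar p}{y}$ with $\bar p$ small, as in \cite{FMOW}. The positions of $\nu_0$ and $\nu_f$ on their orbit are arbitrary.

An \emph{extremal lift} of a solution is a triple $(p,P,p^0)$, with $p^0\in\{0,1\}$, which satisfies the adjoint equations and the maximum condition over $U$ for
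\[
H=\ip{p}{f}+\ip{P}{[\eta,\nu]}-p^0f^0,
\]
and is nontrivial on the leaf, that is, $(p,[\nu,P],p^0)\neq0$. We write $\tau(t)=\min(t,T-t)$.

\begin{theorem}\label{th:red}
Assume \textup{(H1)--(H3)}. There are $\eps,T_0,c,C>0$ such that, for all $\eps$-admissible data and all $T\ge T_0/\kappa$, problem \eqref{OCP} has a solution. Every solution stays in the interior of $Y\times U$ and has an extremal lift. Every extremal lift has $p^0=1$ and satisfies, for almost all $t\in[0,T]$,
\begin{equation}\label{eq:main}
|y(t)-y_\lambda|+|\nu(t)-\nu_\lambda|+|u(t)-u_\lambda|+|p(t)-p_\lambda|\le C\sum_{j=0}^{l'}\sqrt{\kappa_j}\,e^{-c\kappa_j\tau(t)} .
\end{equation}
In particular, the left-hand side is at most $C(e^{-c\kappa t}+e^{-c\kappa(T-t)})$.
\end{theorem}

\begin{proof}
The constants below do not depend on $\eps$ or $T_0$, provided $\eps$ is small and $T_0\ge4T_1$.

\emph{Step 1: a relaxed solution.} We allow as control a convex combination of $n+\dim\fk+2$ points of $U$, and replace each function of $u$ by the corresponding average. Inequalities \eqref{eq:diss} and \eqref{eq:speed} persist by Jensen's inequality. By Lemma~\ref{lem:steer} we can go from $(y_0,\nu_0)$ to $(y_\lambda,\lambda)$, wait there, and arrive at $(y_f,\nu_f)$ at time $T$. Since $\kappa_j\le C\sqrt\eps$ for $j\ge1$, this trajectory has $\int\ell\,dt\le C\sqrt\eps$. The relaxed problem is thus feasible, with compact state constraints and compact convex extended velocity sets. It has a solution by Filippov's theorem \cite{Ces}.

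Fix any relaxed solution and a lift $k(\cdot)$. Put $r(t)=\sqrt{\ell(t)}$ and
\[
E(s)=\int_s^{T-s}\ell\,dt\quad(0\le s\le T/2),\qquad r_I=\Big(\int_I\ell\,dt\Big)^{1/2},
\]
where $I\subset[0,T]$ denotes an interval of length one. Admissibility and $q_\lambda=O(\eps)$ give $S_\lambda(y_f,\nu_f)-S_\lambda(y(T),\nu(T))\le C\eps$. Comparing with the trajectory above and using \eqref{eq:rot}, we get $E(0)\le C\sqrt\eps$. By \eqref{eq:diss} and \eqref{eq:speed},
\begin{equation}\label{eq:sup}
\sup_I\big(|y-y_\lambda|+|\nu-\lambda|\big)\le Cr_I\le C\eps^{1/4}.
\end{equation}
For small $\eps$, therefore, $|y-y_\lambda|\le\delta$ and $y$ is interior to $Y$ at all times.

\emph{Step 2: decay of the cost.} Let $s\le T/4$. By \eqref{eq:rot}, the solution minimizes $\int_s^{T-s}\ell\,dt$ between its own endpoints. Since $T-2s\ge2T_1/\kappa$, Lemma~\ref{lem:steer} gives $E(s)\le C(V(s)+V(T-s))$, where $V(t)=V(y(t),k(t))$. Fix $0\le j\le l'$. The $d_i$ are bounded, so \eqref{eq:diss} gives $V\le C(\ell/\kappa_j+\kappa_{j+1})$. As $E'(s)=-\ell(s)-\ell(T-s)$, we obtain $E\le C_1(-E'/\kappa_j+\kappa_{j+1})$, and hence
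\[
E(s)\le E(s')\,e^{-\kappa_j(s-s')/C_1}+C_1\kappa_{j+1}\qquad(0\le s'\le s\le T/4).
\]
Divide $[0,s]$ into $l'+1$ equal intervals and use this inequality on them with $j=0,1,\dots,l'$ in turn. For $s>T/4$ use $E(s)\le E(s/2)$. The result is
\begin{equation}\label{eq:E}
E(s)\le C\sum_{j=0}^{l'}\kappa_je^{-c\kappa_js}\qquad(0\le s\le T/2).
\end{equation}
By Cauchy--Schwarz, the integral of $r$ over $\{s\le\tau\le2s\}$ is at most $C\sum_j\sqrt{\kappa_js}\,e^{-c\kappa_js/2}$. Sum this over $s,2s,4s,\dots$, and note that $\sum_{i\in\mathbb Z}\sqrt{2^ix}\,e^{-c2^ix/4}$ is bounded uniformly in $x>0$. With a new $c$, we get
\begin{equation}\label{eq:L1}
\int_s^{T-s}r\,dt\le Ce^{-c\kappa s}\qquad(0\le s\le T/2).
\end{equation}
Moreover, \eqref{eq:E} gives $E(T/4)\le C/T$, so $\ell(t_*)\le C/T^2$ for some $t_*\in[T/4,3T/4]$. Then $d_j(t_*)\le C/(\kappa T)$ for $1\le j\le l'$. By \eqref{eq:speed} and \eqref{eq:L1},
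\begin{equation}\label{eq:mid}
d_j(T/2)\le C/T_0\qquad(1\le j\le l').
\end{equation}

\emph{Step 3: the adjoint.} The state constraint is inactive, so the maximum principle with fixed endpoints applies on the manifold $\R^n\times\cO_\lambda$ \cite{AS}. Extend the final covector to $\R^n\times\fk$ and solve the adjoint equations of $H$ backwards. Since the leaf is invariant, this gives an extremal lift. For almost every $t$, each point of $U$ with positive weight maximizes $H$.

Take any extremal lift and put
\[
\pi=p-p^0\nabla_yS_\lambda,\quad \tilde P=P-p^0Q_\lambda,\quad \mu=[\nu,\tilde P],\quad a=|\pi|+|\mu| .
\]
By \eqref{eq:rot}, $(\pi,\tilde P,p^0)$ is an extremal lift for the cost $\ell$. Its Hamiltonian is $\tilde H=\ip{\pi}{f}+\ip{\mu}{\eta}-p^0\ell$. The adjoint equation for $\tilde P$ is $\frac{d}{dt}\tilde P=[\eta,\tilde P]+\beta$, where
\[
\beta=p^0\nabla_\nu\ell-f_\nu^\top\pi-\eta_\nu^\top\mu=-p^0b_\lambda+O(a+p^0r).
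\]
With the Jacobi identity we obtain
\begin{equation}\label{eq:adj}
\dot\pi=-f_y^\top\pi-\eta_y^\top\mu+p^0\nabla_y\ell,\qquad \dot\mu=[\eta,\mu]+[\nu,\beta].
\end{equation}
Brackets with $\eta_\lambda$, $\lambda$ or $b_\lambda$ have no $\ft$-component. Hence $\dot\mu_\ft=[\eta-\eta_\lambda,\mu]_\ft+[\nu-\lambda,\beta+p^0b_\lambda]_\ft$, and
\begin{equation}\label{eq:mut}
|\dot\mu_\ft|\le C(ra+p^0r^2).
\end{equation}

We claim that
\begin{equation}\label{eq:obs}
\dot\pi=-\bar f_y^\top\pi-\bar\eta_y^\top\mu_\fm+R_1,\quad
\dot\mu_\fm=[\bar\eta,\mu_\fm]+R_2,\quad
\bar f_u^\top\pi+\bar\eta_u^\top\mu_\fm=R_3,
\end{equation}
with $|R_i|\le C\big(|\mu_\ft|+(\eps+r)a+p^0r\big)$. The first two relations follow from \eqref{eq:adj}, since $\nabla_y\ell=O(r)$ and $[\nu,b_\lambda]=[\nu-\lambda,b_\lambda]=O(r)$. For the third, let $u$ maximize $\tilde H$, and let $w'=w+|\nu-\lambda|$ at this $u$. Then
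\[
|\bar f_u^\top\pi+\bar\eta_u^\top\mu|\le C\big((\eps+w')a+p^0w'\big).
\]
If $u$ is interior to $U$, this follows from $\nabla_u\tilde H=0$. Otherwise $w'\ge c$ and the inequality is trivial. Averaging proves the claim.

Without the remainders, \eqref{eq:obs} is the dual of the system in (H3), so it is observable. The observability inequality and variation of constants give
\[
\sup_I\big(|\pi|+|\mu_\fm|\big)\le C\int_I\big(|R_1|+|R_2|+|R_3|\big)\,dt .
\]
By \eqref{eq:mut}, $\sup_I|\mu_\ft|\le\min_I|\mu_\ft|+C(r_I\sup_Ia+p^0r_I^2)$. Since $\eps+r_I$ is small, the terms containing $\sup_Ia$ can be absorbed, and
\begin{equation}\label{eq:loc}
\sup_Ia\le C\big(\min_I|\mu_\ft|+p^0r_I\big).
\end{equation}

It remains to bound $\mu_\ft$, which (H3) does not observe. Let $I(t)=[t,t+1]$ for $t\le T/2$ and $I(t)=[t-1,t]$ otherwise. As $T\ge4$, we have $\tau\ge\tau(t)/2$ on $I(t)$. Thus
\begin{equation}\label{eq:rI}
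r_{I(t)}^2\le E(\tau(t)/2),\qquad \int_s^{T-s}r_{I(t)}^2\,dt\le2E(s/2).
\end{equation}
By \eqref{eq:mid} and Lemma~\ref{lem:orbit}(b), $\nu(T/2)=\exp(X)\lambda$ with $|X|\le C/T_0$ (take $X=0$ if $l'=0$). Hence $\mu(T/2)\in\exp(X)[\lambda,\fk]\subset\exp(X)\fm$, so that $|\mu_\ft(T/2)|\le Ca(T/2)/T_0$. For large $T_0$, \eqref{eq:loc} yields
\[
a(T/2)\le Cp^0E(T/4)^{1/2}.
\]
Inserting \eqref{eq:loc} into \eqref{eq:mut} gives $|\dot\mu_\ft|\le Cr|\mu_\ft|+Cp^0(r^2+r_{I(t)}^2)$. By \eqref{eq:L1}, $\int_0^Tr\,dt\le C$. Gronwall's lemma from $T/2$ and \eqref{eq:rI} then give $|\mu_\ft(t)|\le Cp^0E(\tau(t)/2)^{1/2}$, since $E$ is bounded and nonincreasing. Using \eqref{eq:loc} once more,
\begin{equation}\label{eq:a}
a(t)\le Cp^0E(\tau(t)/2)^{1/2}.
\end{equation}
If $p^0=0$, this contradicts nontriviality. Hence $p^0=1$.

\emph{Step 4: the control.} Let $u$ maximize $\tilde H$ at time $t$. Comparison with $u_\lambda$ gives $\hat\ell(y,\nu,u)-\hat\ell(y,\nu,u_\lambda)\le Ca|u-u_\lambda|$. By \eqref{eq:hat}, \eqref{eq:sup}, \eqref{eq:rI} and \eqref{eq:a},
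\begin{equation}\label{eq:u}
|u-u_\lambda|\le C\big(a+|y-y_\lambda|+|\nu-\lambda|\big)\le CE(\tau(t)/2)^{1/2}\le C\eps^{1/4}.
\end{equation}
For small $\eps$, all maximizers therefore lie in a small ball around $\bar u$. On this ball $\tilde H$ is strictly concave in $u$, by (H1) and the smallness of $a$. So the maximizer is unique and interior to $U$, and the relaxed control is an ordinary one.

It follows that \eqref{OCP} has a solution and has the same value as the relaxed problem. Every solution of \eqref{OCP} is then a relaxed solution, so the estimates above apply to it. Since $|p-p_\lambda|\le|\pi|+C|y-y_\lambda|$, inequality \eqref{eq:main} follows from \eqref{eq:u} and \eqref{eq:E}.
\end{proof}

\subsection{Loss of hyperbolicity and optimality of the rate}

The linearization of the $\nu$-equation at $(\bar y,0,\bar u)$ is $\dot\nu=[\bar\eta,\nu]$. It involves no other variable and has the eigenvalue zero. As soon as $\fk\ne0$, the reduced system therefore violates the Kalman condition, and the state-adjoint system has no hyperbolic equilibrium over this point.

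\begin{remark}
The adjoint $P$ cannot be included in \eqref{eq:main}. If $\fk$ is abelian, Step~3 gives $\dot P=-b_\lambda+O(e^{-c\tau})$. So $P$ drifts linearly in time whenever $b_\lambda\neq0$.
\end{remark}

The next result shows that the slow rate $\kappa$ occurs in every problem satisfying our assumptions.

\begin{proposition}\label{prop:sharp}
Assume \textup{(H1)--(H3)}. For every sufficiently small $\lambda\in\ft_+$ with $\kappa<1$, there is $\nu_0\in\cO_\lambda$ with the following property. If $y_0=y_\lambda$, $\Gamma=\{(y_\lambda,\nu_\lambda)\}$ and $T\ge T_0/\kappa$, then every solution satisfies
\[
|\nu(t)-\nu_\lambda|\ge c\,\kappa^2e^{-C\kappa t}\qquad(0\le t\le T/2).
\]
\end{proposition}

\begin{proof}
Let $k(0)$ induce the reflection associated with $\alpha_{l'}$, and put $\nu_0=k(0)\lambda$. Then $d_{l'}(0)\ge c$, and $d_i(0)=0$ for $i\ne l'$. The data are $\eps$-admissible for small $\lambda$. Let $F(t)=\int_t^T\ell$. By \eqref{eq:sup} and Lemma~\ref{lem:steer}, $F(t)\le CV(t)$ for $t\le T-T_1/\kappa$.

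Let $\Theta>1$ be a constant, to be fixed below. Let $j\in\{1,\dots,l'\}$ be the largest index with $\kappa_{j-1}\ge\Theta\kappa_j$. It exists for small $\lambda$ because $\kappa_0=1$, and $\kappa_j\le\Theta^l\kappa$. Put $D^2=\sum_{i=j}^{l'}d_i^2$. By \eqref{eq:diss}, $V\le\kappa_jD^2+C\ell/\kappa_{j-1}$. So there is $C_2\ge1$, independent of $\Theta$, such that
\begin{equation}\label{eq:cone}
F\le C_2\Big(\kappa_jD^2+\frac{\ell}{\Theta\kappa_j}\Big),\qquad|\dot D|\le C_2\sqrt\ell
\end{equation}
almost everywhere on $[0,T-T_1/\kappa]$, and $F(0)\le C_2\kappa_jD(0)^2$. We set $\Theta=128C_2^4$ and $\Delta=1/(8C_2^3\kappa_j)$.

Call a time $t$ \emph{good} if $F(t)\le2C_2\kappa_jD(t)^2$. The time $0$ is good. Let $t\le T/2$ be good. Then $t+\Delta\le T-T_1/\kappa$, and for $s\in[t,t+\Delta]$,
\[
|D(s)-D(t)|\le C_2\sqrt{\Delta F(t)}\le D(t)/2 .
\]
For a set of $s\in[t+\Delta/2,t+\Delta]$ of positive measure, we also have
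\[
\ell(s)\le2F(t)/\Delta\le32C_2^4\kappa_j^2D(t)^2\le\Theta\kappa_j^2D(s)^2 .
\]
By \eqref{eq:cone}, one such $s$ is good. Induction gives $D(t)\ge2^{-1-2t/\Delta}D(0)$ on $[0,T/2]$. We conclude because $1/\Delta\le C\kappa$, and $|\nu-\lambda|\ge\kappa^2D$ by Lemma~\ref{lem:orbit}(a).
\end{proof}

In particular, if $\fk$ is not abelian, no single positive rate is valid on all leaves near $\nu=0$.

\subsection{Trim turnpike for the full system}

Let $\dist$ be a left-invariant Riemannian distance on $G$, and let $N_G=\dim G\ge1$. In \cite{FMOW} the trim is chosen to pass through $g(T/2)$. On a noncompact group, $\Ad_{\exp(t\xi_\lambda)}$ may amplify errors exponentially, so we select the trim by a shadowing argument.

\begin{lemma}\label{lem:shadow}
Let $0<\gamma\le1$, and let $\dot g=g\,\xi(t)$ on $[0,T]$. Suppose that $\xi_*\in\fg$ satisfies
\[
|\xi_*|\le C_0,\qquad\int_0^Te^{\gamma\tau(t)}|\xi(t)-\xi_*|\,dt\le C_0 .
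\]
Then there is a curve $\bar g(t)=\bar g(0)\exp(t\xi_*)$ with
\[
\dist(g(t),\bar g(t))\le C\gamma^{-N_G-1}e^{-\gamma\tau(t)/2}\qquad(0\le t\le T),
\]
where $C$ depends only on $C_0$ and $(G,\dist)$. If $G$ has a bi-invariant Riemannian metric, the factor $\gamma^{-N_G-1}$ can be omitted, with $\bar g(T/2)=g(T/2)$.
\end{lemma}

\begin{proof}
For a bi-invariant metric, the curve $g\bar g^{-1}$ has speed $|\xi-\xi_*|$. Integration from $T/2$ gives the last claim, since all left-invariant metrics are equivalent.

In general we look for $\bar g=g\exp(-x)$ with $x(t)\in\fg$. Conjugation is linear in exponential coordinates. Hence, on a fixed ball $|x|\le\rho$, the equation $\dot{\bar g}=\bar g\xi_*$ is equivalent to
\begin{equation}\label{eq:x}
\dot x=\Lambda x+\Psi(x)(\xi-\xi_*),\qquad\Lambda=-\ad_{\xi_*},
\end{equation}
where $\Psi(x)$ is the inverse of the left-trivialized differential of $\exp$. Extend $\Psi$ to a bounded continuous function on $\fg$.

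Among $N_G+1$ equally spaced points of $[\gamma/2,\gamma]$, there is a point $\gamma'$ such that the lines $\operatorname{Re}z=\pm\gamma'$ have distance at least $\gamma/(4N_G)$ from the spectrum of $\Lambda$. Let $\mathcal P_-,\mathcal P_0,\mathcal P_+$ be the spectral projections for the regions to the left of, between, and to the right of these lines. Enclose these parts of the spectrum in bounded rectangles with sides on the two lines. By Cramer's rule the resolvent is $O(\gamma^{-N_G})$ on their boundaries. Cauchy's formula gives, for $t\ge0$,
\[
|e^{t\Lambda}\mathcal P_-|+|e^{-t\Lambda}\mathcal P_+|\le C\gamma^{-N_G}e^{-\gamma't},\qquad|e^{\pm t\Lambda}\mathcal P_0|\le C\gamma^{-N_G}e^{\gamma't}.
\]
With $\phi=\Psi(x)(\xi-\xi_*)$, consider the equation
\[
x(t)=\int_0^te^{(t-s)\Lambda}\mathcal P_-\phi\,ds+\int_{T/2}^te^{(t-s)\Lambda}\mathcal P_0\phi\,ds-\int_t^Te^{(t-s)\Lambda}\mathcal P_+\phi\,ds .
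\]
The right-hand side is a continuous map of $C([0,T],\fg)$ into itself with relatively compact range. By Schauder's theorem it has a fixed point, which solves \eqref{eq:x}.

We always have $|\tau(s)-\tau(t)|\le|t-s|$, and $\tau(s)-\tau(t)=|t-s|$ when $s$ lies between $t$ and $T/2$. So each kernel is bounded by $C\gamma^{-N_G}e^{\gamma'(\tau(s)-\tau(t))}$ on its range of integration. Hence $|x(t)|\le A_0e^{-\gamma\tau(t)/2}$ with $A_0=C\gamma^{-N_G}\ge\rho$.

Define $\tau_0$ by $A_0e^{-\gamma\tau_0/2}=\rho$. On the interval $\{\tau\ge\tau_0\}$ we have $|x|\le\rho$. There $\bar g=g\exp(-x)$ solves $\dot{\bar g}=\bar g\xi_*$, and $\dist(g,\bar g)\le|x|$. Extend this solution to $[0,T]$. If the interval is empty, take instead the solution with $\bar g(T/2)=g(T/2)$. In both cases, for $\tau(t)<\tau_0$, adding the lengths of the two curves gives
\[
\dist(g,\bar g)\le\rho+C_0+2C_0(\tau_0-\tau)\le\frac{C}{\gamma}e^{\gamma(\tau_0-\tau)/2}=\frac{CA_0}{\gamma\rho}e^{-\gamma\tau/2}.\qedhere
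\]
\end{proof}

\begin{theorem}[Exponential trim turnpike]\label{th:main}
Let $G$ be any connected Lie group, and assume \textup{(H1)--(H3)}. There are $\eps,T_0,c,C>0$ such that the following holds for all $\eps$-admissible data, all $g_0\in G$ and all $T\ge T_0/\kappa$.
\begin{enumerate}
\item Problem \eqref{OCP} has a solution, and every solution satisfies \eqref{eq:main}.
\item For every solution there is a trim with reduced state $(y_\lambda,\nu_\lambda)$, control $u_\lambda$ and group component $\bar g(t)=\bar g(0)\exp(t\xi_\lambda)$ such that
\[
\dist(g(t),\bar g(t))\le C\kappa^{-N_G-1}\big(e^{-c\kappa t}+e^{-c\kappa(T-t)}\big)\qquad(0\le t\le T).
\]
If $G$ is compact or abelian, the factor $\kappa^{-N_G-1}$ can be omitted, with $\bar g(T/2)=g(T/2)$.
\end{enumerate}
Moreover, let $\lambda$ be sufficiently small with $\kappa<1$. If an estimate $|\nu(t)-\nu_\lambda|\le C_\lambda e^{-\gamma\tau(t)}$ holds for all these solutions on the leaf of $\lambda$, with $C_\lambda$ independent of $T$, then $\gamma\le C\kappa$.
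\end{theorem}

\begin{proof}
Part (1) is Theorem~\ref{th:red}. Let $c\le1$ be a constant for which \eqref{eq:L1} holds, and put $\gamma_0=c\kappa/2$. By \eqref{eq:speed}, Fubini's theorem and \eqref{eq:L1},
\[
\int_0^Te^{\gamma_0\tau}|\xi-\xi_\lambda|\,dt\le C\int_0^Tr\,dt+C\int_0^{T/2}\gamma_0e^{\gamma_0s}\int_s^{T-s}r\,dt\,ds\le C .
\]
Lemma~\ref{lem:shadow} with $\xi_*=\xi_\lambda$ gives part (2). The last claim follows from Proposition~\ref{prop:sharp} by taking $t=T/2$ and letting $T\to\infty$.
\end{proof}

\begin{remark}
For $\fk=0$ we have $\kappa=1$. By Remark~\ref{rem:hyp}, we recover the estimates of the main theorem of \cite{FMOW} without its compactness, Lipschitz and existence assumptions. When (H1) is known only on a small set $Y\times U$, our solutions are locally optimal for the unconstrained problem. This is also the sense in which the theorem of \cite{TZ}, used in \cite{FMOW}, applies; see \cite[Remark~2]{Tre}.
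\end{remark}

\section{Examples}\label{sec:ex}

We treat the rigid body with rotors at nonzero and at zero momentum. We then show that the regularity of $\bar b$ cannot be removed.

\subsection{Rigid body with rotors}

The model of \cite[Section~4.3]{FMOW} has the compact symmetry group $G=SO(3)\times(S^1)^3$. Let $\Omega$ be the angular velocity of the body and $v$ the velocities of the rotors. Let $I$ and $I_r$ be the positive diagonal inertia matrices of the body and of the rotors. In terms of the momentum $\Pi=(I+I_r)\Omega+I_rv$, the reduced equations are
\begin{equation}\label{eq:rotors}
I\dot\Omega=\Pi\times\Omega-u,\qquad\dot\Pi=\Pi\times\Omega,
\end{equation}
and $\xi=(\Omega,v)$. We take the cost of \cite{FMOW} with zero reference control,
\[
f^0=\tfrac12\big(|\Omega-\Omega_*|^2+|u|^2\big),\qquad\Omega_*\neq0 .
\]
The final state is free, and $U$ is any compact neighborhood of $0$. The static minimizers form the line $\Omega=\Omega_*$, $u=0$, $\Pi=s\Omega_*$. Fix one with $s\ne0$. The one considered in \cite{FMOW}, where $\Omega_*$ is a basis vector and $v=0$, is of this kind.

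Let $\zeta=\Omega-\Omega_*$, and let $z$ be the component of $\Pi$ orthogonal to $\Omega_*$. Then $y=(\zeta,z)$ and $\nu=|\Pi|-|s\Omega_*|$ are local coordinates with $\dot\nu=0$. So $\fk=\R$, and (H2) is void. The linearization on the leaf is
\[
\dot z=z\times\Omega_*+s\,\Omega_*\times\zeta,\qquad I\dot\zeta=\dot z-u .
\]
After a feedback, $\dot\zeta$ is a free input. Since $\zeta\mapsto s\,\Omega_*\times\zeta$ maps onto $\Omega_*^\perp$, (H3) holds.

Let $Y$ be a small ball. For $y\in Y$ and small $\nu$, equations \eqref{eq:rotors} give $\dot z=z\times\Omega_*+O(|\zeta|)$ and $I\dot\zeta=z\times\Omega_*+O(|\zeta|+|u|)$. Choose $C_3$ so that
\[
S_1=C_3|y|^2-\ip{I\zeta}{z\times\Omega_*}
\]
is positive definite. Then $\dot S_1\le-\frac12|\Omega_*|^2|z|^2+C(|\zeta|^2+|u|^2)$. A small positive multiple $S$ of $S_1$ therefore satisfies
\begin{equation}\label{eq:rotdiss}
f^0-\dot S\ge c\,(|y|^2+|u|^2)
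\end{equation}
on all nearby leaves. This proves (H1), and the free final condition is admissible because $S\ge0$.

The constraint $y\in Y$ can be dropped. By \eqref{eq:rotdiss} and $f^0\ge0$, a trajectory which reaches $\partial Y$ costs at least $\min_{\partial Y}S-S(y_0)$. Steering to $y=0$ and staying there costs only $O(\eps^2)$.

Theorem~\ref{th:main} now applies with $\kappa=1$. For initial states near the chosen static minimizer and for large $T$, every globally optimal solution with torques in $U$ has an exponential trim turnpike. This includes the attitude and the rotor angles, and the constants are uniform. The trim has $\Omega=\Omega_*$ and $\Pi=\operatorname{sign}(s)\,|\Pi(0)|\,\Omega_*/|\Omega_*|$. For such data, this proves the behavior of state and control observed numerically in \cite{FMOW}.

\subsection{Rigid body with rotors near zero momentum}

We now add the penalty $\frac\theta2|v|^2$ to the cost, with $\theta>0$. Near $\Pi=0$, system \eqref{eq:rotors} has the form \eqref{OCP} with
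\[
\fk=(\R^3,\times),\qquad y=\Omega,\qquad\nu=\Pi,\qquad\eta=-\Omega .
\]
We have $v=I_r^{-1}\Pi-\mathsf N\Omega$, where $\mathsf N=I_r^{-1}(I+I_r)$. On the leaf $\Pi=0$ the cost is a strictly convex quadratic function. Its minimizer is the equilibrium $\bar\Omega=(\mathrm{Id}+\theta\mathsf N^2)^{-1}\Omega_*\ne0$, $\bar u=0$. So (H1) holds with $S=0$ for any compact neighborhood $Y\times U$. Next, $\ft=\R\bar\Omega$ and
\[
\bar b=\theta\,\ip{I_r^{-1}\mathsf N\bar\Omega}{\bar\Omega}\,\bar\Omega/|\bar\Omega|^2\ne0,
\]
which gives (H2). The system in (H3) is $\dot z=-I^{-1}u$, $\dot X=-\bar\Omega\times X-z_\fm$, and it is controllable.

Here $l=1$, and $\kappa=|\Pi(0)|^{1/2}$ when $\Pi(0)\ne0$. For admissible data and $T\ge T_0/\kappa$, whatever the direction of $\Pi(0)$, the distance to the trim is at most
\[
C\exp\big(-c\,|\Pi(0)|^{1/2}\,\tau(t)\big).
\]
By Proposition~\ref{prop:sharp}, the power $1/2$ is optimal for this class of data. On the leaf $\Pi=0$ itself the rate is of order one.

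\subsection{A problem without trim turnpike}

Take $n=0$, $G=K=SO(3)$, $\eta=-\xi=e_3+u$ with $u\in\R^3$, and $f^0=|u|^2+\nu_3^2$. Let the final state be free. Then (H1) and (H3) hold and $\bar\eta$ is regular, but $\bar b=0$. If $\nu_0\ne0$ is orthogonal to $e_3$, the unique optimal control is $u=0$, with zero cost. The vector $\nu$ then circles the equator with unit angular speed on all of $[0,T]$. So there is no trim turnpike, however small $\nu_0$ is.

\section{Conclusion}\label{sec:concl}

Under (H1)--(H3), the local exponential trim turnpike holds for every connected Lie group, and it survives the loss of controllability and hyperbolicity caused by a conserved momentum. The cost selects a Weyl chamber, and the chamber selects the trim on each leaf. Near a singular leaf, the optimal rate is given by the square roots of the simple roots evaluated on the orbit.

We have not treated a singular $\bar\eta$, which includes rest at zero momentum for a non-abelian group. For singular $\bar b$, the last example shows that the turnpike need not be a trim, and a classification is open. Singular momenta with noncompact stabilizer and prescribed final conditions on the group are also outside our result.

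\end{document}
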